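\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\mathsf{D}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\spn}{\operatorname{span}}

\title{On the Rules and the Limits of Numerical Integration\\ by Finite Sections of a Multiplication Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the convergence theory of Sarmavuori and S\"arkk\"a for the matrix method of numerical integration can be taken when the orthonormal basis is arbitrary. The method approximates the integral of $f(g)$ by applying $f$ to a finite section of the operator of multiplication by a square integrable function $g$. Suppose that the distribution of $g$ has no atom at an endpoint of its range and gives no mass to the discontinuities of $f$. We show that the method converges for every basis spanning a core if and only if $|f|$ has an integrable operator convex majorant. Hence their quadratic growth bound and their endpoint exponent one are optimal. Contrary to one of their theorems, the core property is not automatic: for every unbounded $g$, some complete basis gives a wrong limit. When $g$ is unbounded above and below and its distribution is not moment indeterminate, we describe all possible limits by an explicit condition on moments. The main tool is that every self-adjoint extension of a densely defined symmetric operator, unbounded above and below, is the limit of the finite sections in some basis.
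\end{abstract}

\section{Introduction}

This article is about a method of Sarmavuori and S\"arkk\"a \cite{SS19,SS} for computing
\begin{equation}\label{eq:integral}
\int_\Omega f(g(\bm x))\,w(\bm x)\,d\bm x=\int f\,d\mu .
\end{equation}
Here $w$ is a probability density on $\Omega\subset\R^d$, and $\mu$ is the distribution of the real inside function $g$. One chooses an orthonormal basis $\phi_0=1,\phi_1,\ldots$ of $L^2_w(\Omega)$ with $g\phi_i\in L^2_w(\Omega)$, forms the matrix $\bm M_n[g]=[\ip{\phi_i}{g\phi_j}]_{i,j=0}^n$, and approximates \eqref{eq:integral} by
\begin{equation}\label{eq:method}
[f(\bm M_n[g])]_{0,0}=\int f\,d\nu_n .
\end{equation}
The probability measure $\nu_n$ is a quadrature rule whose nodes are eigenvalues of the matrix. Gaussian quadrature is the case of $g(x)=x$ and the orthonormal polynomials.

For a general basis, convergence is stated in \cite{SS} for bounded continuous $f$ (Theorem~7), for $f$ of at most quadratic growth (Theorem~19), and for an integrable singularity $|t-c|^{-p}$ with $p\le1$ at an endpoint $c$ of the range of $g$ (Theorem~30). The majorants in all three cases are operator convex. Our first question is whether any other majorant works for all bases.

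Our second question comes from the common starting point of these results, the assertion that the basis always spans a core of the multiplication operator \cite[Theorem~5]{SS}. Its proof uses an identification of the maximal domain of the infinite matrix with the domain of the operator, and this identification is equivalent to the assertion. It has been known since von Neumann \cite{vN} that it can fail; see also \cite[Section~47]{AG}. We shall see that convergence to \eqref{eq:integral} can then fail as well, and we ask which measures can take the place of $\mu$.

The closest earlier work on the second question is by Fischer, Burgarth and Lonigro \cite[Proposition~2.11]{FBL}. They show that the finite sections of a semibounded operator converge to the Friedrichs extension of its restriction to the span of the basis. Without semiboundedness, the even and odd sections can approach different extensions \cite{AFLBB}. The use of subsequential limits to produce spectral functions of a symmetric operator goes back to Carleman and Stone \cite{Stone}. These results begin with a basis and identify the limit. We treat the inverse problem, in which the limit is prescribed. For the spectrum as a set, the inverse problem is the subject of spectral pollution \cite{LS,BMT}, and we borrow from there the device of adding vectors with prescribed Rayleigh quotients. Here, however, the whole spectral measure has to be controlled, and for every large $n$.

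The contributions are the following.
\begin{enumerate}
\item The weak closure of the set of rules of the matrix method consists exactly of the measures allowed by Jensen's operator inequality (Theorem~\ref{thm:rules}).
\item If $\mu$ has no atom at an endpoint of its range and $f$ is continuous $\mu$-almost everywhere, then an integrable operator convex majorant of $|f|$ is necessary and sufficient for convergence in all bases that span a core (Theorem~\ref{thm:majorant}).
\item For a densely defined symmetric operator that is unbounded above and below, every self-adjoint extension, even in a larger space, is the limit of the finite sections in some basis (Theorem~\ref{thm:extension}).
\item Wrong limits occur for every unbounded $g$ (Theorem~\ref{thm:dense}). If $g$ is unbounded above and below and $\mu$ is not moment indeterminate, we determine all of them (Theorem~\ref{thm:limits}). For instance, when $\mu$ is standard normal, the rules can converge to Student's distribution of unit variance exactly when it has at most six degrees of freedom.
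\end{enumerate}

Section~\ref{sec:prelim} fixes the notation and collects the tools. The theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:examples} gives examples, including an explicit polynomial basis with a wrong limit, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $H=L^2_w(\Omega)$, the real function $g\in H$ is not almost everywhere constant, and $A$ is the self-adjoint operator of multiplication by $g$ on $\dom(A)=\{\phi\in H:g\phi\in H\}$. We write $a=\operatorname{ess\,inf}g$ and $b=\operatorname{ess\,sup}g$, and call $g$ unbounded if one of these is infinite. Adding a constant to $g$ only translates $\mu$ and the rules. In Sections~\ref{sec:prelim} and~\ref{sec:main} we therefore assume that $\mu$ has mean zero, so that $a<0<b$. The bases of $H$ that we construct are real, while the necessary conditions hold also for complex bases.

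\begin{definition}
A \emph{section} is a finite-dimensional subspace $V\subset\dom(A)$ containing $1$. Its \emph{rule} $\nu_V$ is the spectral measure of $A_V=P_VA|_V$ for the vector $1$, where $P_V$ is the orthogonal projection. An \emph{admissible basis} is a complete orthonormal sequence $\phi_0=1,\phi_1,\ldots$ in $H$ whose members lie in $\dom(A)$. It is a \emph{core basis} if its span is dense in $L^2_{(1+g^2)w}(\Omega)$, that is, in $\dom(A)$ with the graph norm.
\end{definition}

The measure $\nu_n$ in \eqref{eq:method} is the rule of $V_n=\spn\{\phi_0,\ldots,\phi_n\}$. Every rule has mean zero and nodes in $[a,b]$. If $\mu$ has no atom at $a$ or $b$, then $a<\ip{v}{gv}<b$ for all unit vectors $v\in\dom(A)$, and the nodes lie in $(a,b)$. With the core property as a hypothesis, the argument of \cite[Section~3.1]{SS} gives the following.

\begin{theorem}\label{thm:core}
For a core basis, $\nu_n\to\mu$ weakly.
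\end{theorem}
\begin{proof}
We have $P_{V_n}AP_{V_n}\phi\to A\phi$ on the span of the basis. Apply \cite[Theorems VIII.25(a) and VIII.20(b)]{RS}.
\end{proof}

The measure $w\,d\bm x$ has no atoms, so Lyapunov's theorem \cite[Theorem~5.5]{Rudin} applies: for an integrable $F:\Omega\to\R^m$ and $0\le\theta\le1$, there is a measurable set $E$ with $\int_EFw=\theta\int_\Omega Fw$.

\subsection{Operator convex functions}

With $1/(\pm\infty)=0$, let
\[
\Lambda=[1/a,1/b],\qquad k_\lambda(t)=\frac{t^2}{1-\lambda t}\quad(\lambda\in\Lambda,\ t\in[a,b]\cap\R).
\]
We give $k_\lambda$ the value $+\infty$ at a pole. It is then nonnegative, convex and lower semicontinuous. By the theorems of Loewner, Kraus, and Bendat and Sherman \cite{BS,Simon}, a function $h$ is operator convex on $(a,b)$ if and only if
\begin{equation}\label{eq:rep}
h(t)=\alpha+\beta t+\int_\Lambda k_\lambda(t)\,d\rho(\lambda)
\end{equation}
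with real $\alpha,\beta$ and a finite positive measure $\rho$. Since $k_\lambda\le k_{1/a}+k_{1/b}$, such a function satisfies
\begin{equation}\label{eq:growth}
h(t)\le C\Bigl(1+t^2+\frac1{t-a}+\frac1{b-t}\Bigr).
\end{equation}
If a Hermitian matrix $T$ has spectrum in $[a,b]$ and spectral measure $\nu$ for a vector $e$, then maximising each coordinate in an eigenbasis gives
\begin{equation}\label{eq:var}
\int k_\lambda\,d\nu=\sup_v\bigl\{2\operatorname{Re}\ip{v}{Te}-\ip{v}{(I-\lambda T)v}\bigr\}.
\end{equation}

\subsection{Compressions of symmetric operators}

Let $S$ be a symmetric operator with dense domain $D$ in a separable real or complex Hilbert space. In the real case, resolvents act on the complexification. We call $S$ unbounded above (below) if $\ip{x}{Sx}$ is unbounded above (below) on the unit vectors of $D$. For finite-dimensional $V\subset W\subset D$, we put
\[
S_W=P_WS|_W,\qquad G_W^V(z)=P_V(S_W-z)^{-1}|_V .
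\]
We measure such functions by $\|G\|_*=\max\|G(z)\|$, where $z$ runs over the segment $[i,2i]$. By Vitali's theorem and the continuity theorem for Stieltjes transforms, probability measures converge weakly to a probability measure as soon as their Stieltjes transforms converge to its transform on this segment.

If $Z$ is Hermitian, the upper left block of the resolvent of
\begin{equation}\label{eq:block}
\begin{bmatrix}S_V&\Gamma^*\\ \Gamma&Z\end{bmatrix}
\end{equation}
is given by the Schur formula
\begin{equation}\label{eq:schur}
(S_V-z-\Sigma(z))^{-1},\qquad \Sigma(z)=\Gamma^*(Z-z)^{-1}\Gamma .
\end{equation}
On $[i,2i]$, every operator of the form \eqref{eq:schur} therefore has norm at most one. By the resolvent identity, two of them differ in norm by at most $\|\Sigma-\Sigma'\|$.

Finitely many orthogonality conditions do not affect density or unboundedness.

\begin{lemma}\label{lem:codim}
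Let $D$ be a dense subspace and $E$ a finite-dimensional subspace of a Hilbert space. Then $D$ intersects every translate of $E^\perp$ in a dense subset of that translate. A linear functional that is unbounded on $D$ is unbounded on $D\cap E^\perp$. A symmetric operator $S$ on $D$ that is unbounded above (below) remains so on $D\cap E^\perp$.
\end{lemma}
\begin{proof}
Since $P_ED=E$, there is a bounded finite-rank operator $\Pi$ with range in $D$ and $P_E\Pi=P_E$. If $x_k\in D$ and $x_k\to y$, then $x_k+\Pi(y-x_k)$ lies in $D\cap(y+E^\perp)$ and tends to $y$. The bounded map $x\mapsto x-\Pi x$ sends $D$ into $D\cap E^\perp$. It changes a linear functional by $O(\|x\|)$ and $\ip{x}{Sx}$ by $O(\|x\|^2)$.
\end{proof}

\section{Rules and limits}\label{sec:main}

We first find the rules that a single section can produce (Section~\ref{sec:rules}). From them we obtain the exact class of outside functions for core bases (Section~\ref{sec:majorant}). We then drop the core property. Section~\ref{sec:wrong} shows that wrong limits exist, Section~\ref{sec:extension} shows how to reach a prescribed self-adjoint extension, and Section~\ref{sec:moments} determines the resulting measures.

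\subsection{The attainable quadrature rules}\label{sec:rules}

\begin{definition}
We write $\nu\preceq\mu$ if $\nu$ is a probability measure on $[a,b]\cap\R$ with mean zero and
\[
\int k_\lambda\,d\nu\le\int k_\lambda\,d\mu\qquad\text{for all }\lambda\in\Lambda .
\]
We write $\nu\prec\mu$ if, in addition, $\nu$ has finite support in $(a,b)$ and all these inequalities are strict.
\end{definition}

In view of \eqref{eq:rep}, the first part of the next theorem is Jensen's operator inequality, and the second part is a converse. It is proved by separation, like Strassen's theorem on the convex order \cite{Strassen}. Its nearest operator theoretic relatives are Ameur's theorem on Hilbert couples \cite{Ameur}, which produces a contraction from inequalities of this kind, and the description of the dilation order by Davidson and Kennedy \cite{DK}. We need an isometry into the given space of scalar functions.

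\begin{theorem}\label{thm:rules}
The following statements hold.
\begin{enumerate}
\item Every section satisfies $\nu_V\preceq\mu$.
\item If $\nu\prec\mu$ has $n+1$ nodes, then there are real orthonormal simple functions $1,\phi_1,\ldots,\phi_n$ whose span has the rule $\nu$. Given measurable sets $\Omega_1\subset\Omega_2\subset\cdots$ that cover $\Omega$ up to a null set, we can make $\phi_1,\ldots,\phi_n$ vanish outside one $\Omega_j$.
\item Every $\nu\preceq\mu$ is a weak limit of measures $\nu'\prec\mu$, and $\{\nu:\nu\preceq\mu\}$ is the weak closure of the set of rules.
\end{enumerate}
\end{theorem}
\begin{proof}
For statement 1, use \eqref{eq:var} with $T=A_V$ and $e=1$. The expression in braces is the integral of $2g\operatorname{Re}v-(1-\lambda g)|v|^2$, which is pointwise at most $k_\lambda(g)$.

For statement 2, we may assume $n\ge1$. Let
\[
T=\begin{bmatrix}0&c^\top\\ c&Z\end{bmatrix}
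\]
be the Jacobi matrix of $\nu$. It has order $n+1$, its eigenvalues are the nodes, and its spectral measure for $e_0$ is $\nu$. Let $\mathcal S$ be the class of simple functions $\Phi:\Omega\to\R^n$ that vanish outside some $\Omega_j$, and put $F(\Phi)=(\Phi,g\Phi,\Phi\Phi^\top,g\Phi\Phi^\top)$. We need $\Phi\in\mathcal S$ with $\int F(\Phi)w=(0,c,I,Z)$.

The set of these integrals is convex. Indeed, apply Lyapunov's theorem to $F(\Phi)-F(\Psi)$ and take the function that equals $\Phi$ on $E$ and $\Psi$ elsewhere. If the set misses $(0,c,I,Z)$, then separation in finite dimensions gives vectors $p,q$ and symmetric matrices $X,Y$, not all zero, such that
\begin{equation}\label{eq:sep}
\sup_{\Phi\in\mathcal S}\int_\Omega\bigl[2(p+gq)^\top\Phi-\Phi^\top(X-gY)\Phi\bigr]w
\le 2q^\top c-\operatorname{tr}(X-YZ).
\end{equation}
The left side equals $\int\sigma\,d\mu$, where
\[
\sigma(t)=\sup_{y\in\R^n}\bigl[2(p+tq)^\top y-y^\top(X-tY)y\bigr].
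\]
To see this, take a dense sequence in $\R^n$ starting with $0$, choose the best of its first $j$ terms at each point of $\Omega_j$, and use monotone convergence.

Thus $\sigma(t)<\infty$ for $\mu$-almost every $t$. For such $t$, the matrix $X-tY$ is positive semidefinite and $p+tq$ is orthogonal to its kernel. By convexity, $X-tY$ is positive semidefinite on all of $(a,b)$. Since $0$ is an interior point, $X$ is positive semidefinite and $\ker X\subset\ker Y$. Hence $p+tq\perp\ker X$ for at least two values of $t$, so $p,q\in\ran X$. In particular, $X\ne0$. Simultaneous diagonalisation gives a nonempty linearly independent family $(u_j)$ with
\[
X=\sum_ju_ju_j^\top,\quad Y=\sum_j\lambda_ju_ju_j^\top,\quad p=\sum_jp_ju_j,\quad q=\sum_jq_ju_j,\qquad\lambda_j\in\Lambda .
\]
Put $\gamma_j=q_j+\lambda_jp_j$. Maximising over the independent variables $u_j^\top y$, with $0\cdot\infty=0$, we get
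\[
\sigma(t)=\sum_j\bigl[p_j^2(1-\lambda_jt)+2p_j\gamma_jt+\gamma_j^2k_{\lambda_j}(t)\bigr].
\]
Let $v_j=(-p_j,u_j)\in\R^{n+1}$. After subtracting $\sum_jp_j^2$ from both sides, \eqref{eq:sep} becomes
\[
\sum_j\gamma_j^2\int k_{\lambda_j}\,d\mu\le\sum_j\bigl[2\gamma_jv_j^\top Te_0-v_j^\top(I-\lambda_jT)v_j\bigr].
\]
But each term on the right is strictly smaller than the corresponding term on the left. If $\gamma_j\ne0$, this follows from \eqref{eq:var} and $\nu\prec\mu$. If $\gamma_j=0$, it holds because $I-\lambda_jT$ is positive definite and $v_j\ne0$. This contradiction proves statement 2.

For statement 3, the set $\{\nu:\nu\preceq\mu\}$ is weakly closed, because each $k_\lambda$ is nonnegative and lower semicontinuous and the bound for $k_0(t)=t^2$ preserves the mean. Given $\nu\preceq\mu$ and $0<\theta<1$, divide $\R$ into finitely many intervals and move the mass of each to $\theta$ times its barycentre. The new measure $\nu'$ has finite support in $(a,b)$, and convexity gives $\int k_\lambda\,d\nu'\le\theta\int k_\lambda\,d\mu$. The left side is finite and the right side is positive, so $\nu'\prec\mu$. Refining the intervals and letting $\theta\to1$, we get $\nu'\to\nu$ weakly.
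\end{proof}

\subsection{Convergence for every core basis}\label{sec:majorant}

We can now show that the operator convex majorants used in \cite{SS} are the only ones that work for all core bases.

\begin{theorem}\label{thm:majorant}
Suppose that $\mu$ has no atom at $a$ or $b$. Let $f:(a,b)\to\R$ be a Borel function that is continuous $\mu$-almost everywhere. The following are equivalent.
\begin{enumerate}
\item There is an operator convex $h$ on $(a,b)$ with $|f|\le h$ and $\int h\,d\mu<\infty$.
\item The function $f$ is $\mu$-integrable, and $\int f\,d\nu_n\to\int f\,d\mu$ for every core basis.
\item The sequence $\int f\,d\nu_n$ is bounded for every core basis of real simple functions.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume statement 1. The functions $h\pm f$ are nonnegative and continuous $\mu$-almost everywhere, so Theorem~\ref{thm:core} gives $\liminf\int(h\pm f)\,d\nu_n\ge\int(h\pm f)\,d\mu$. By \eqref{eq:rep} and Theorem~\ref{thm:rules}, $\int h\,d\nu_n\le\int h\,d\mu$. Statement 2 follows, and it clearly implies statement 3.

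For the remaining implication, we first show that statement 1 holds whenever
\begin{equation}\label{eq:bounded}
\sup_{\nu\prec\mu}\Bigl|\int f\,d\nu\Bigr|<\infty .
\end{equation}
Let $\kappa(\lambda)=\int k_\lambda\,d\mu$. On each of the half-lines $t>0$ and $t<0$, the integrand is monotone in $\lambda$. Monotone and dominated convergence show that $\kappa:\Lambda\to(0,\infty]$ is continuous. Hence $\min\kappa>0$, and
\[
h_\lambda(t)=\frac{1+k_\lambda(t)}{1+\kappa(\lambda)}
\]
is continuous in $\lambda$ for each $t\in(a,b)$.

Fix $t_-\in(a,0)$ and $t_+\in(0,b)$. Let $\tau$ be a finitely supported positive measure on $(a,b)$ with $\int h_\lambda\,d\tau\le1$ for all $\lambda$. The case $\lambda=0$ bounds its mass and its first moment. Add to $\epsilon\tau$ an atom of mass $O(\epsilon)$ at $t_-$ or $t_+$ to cancel the first moment, and an atom at $0$ to make the total mass one. The resulting measure $\nu$ satisfies $\int k_\lambda\,d\nu\le\epsilon(\kappa(\lambda)+C)$, with $C$ independent of $\lambda$ and $\tau$. Thus $\nu\prec\mu$ for some $\epsilon>0$ independent of $\tau$, and \eqref{eq:bounded} bounds $|\int f\,d\tau|$ uniformly. We apply this to the restrictions of $\tau$ to $\{f>0\}$ and $\{f<0\}$. By homogeneity, there is a constant $C_1$ such that
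\[
\int|f|\,d\tau\le C_1\max_{\lambda\in\Lambda}\int h_\lambda\,d\tau
\]
for all finitely supported positive $\tau$.

We now argue as in Pietsch's domination theorem. For each finite subset of $(a,b)$, the minimax theorem gives a probability measure $\rho$ on $\Lambda$ with $|f(t)|\le C_1\int h_\lambda(t)\,d\rho(\lambda)$ on that subset. By weak compactness, one $\rho$ works for all $t\in(a,b)$. The function $h=C_1\int h_\lambda\,d\rho(\lambda)$ has the form \eqref{eq:rep}, and $\int h\,d\mu\le C_1$. So \eqref{eq:bounded} implies statement 1.

Suppose now that statement 1 fails. Let $[a_j,b_j]$ be compact intervals increasing to $(a,b)$, and let $\Omega_j=g^{-1}([a_j,b_j])$. On the set $\Omega\setminus\Omega_j$, with normalised weight, $g$ still has essential infimum $a$ and essential supremum $b$. Statement 1 fails for this set too, because operator convex functions are bounded on $[a_j,b_j]$. After recentring, the preceding argument and Theorem~\ref{thm:rules} apply to it. They give simple functions $\psi_1,\ldots,\psi_m$, supported in $\Omega_{j'}\setminus\Omega_j$ for some $j'>j$, which together with the constant function on $\Omega\setminus\Omega_j$ produce a rule $\nu$ with $|\int f\,d\nu|$ as large as we wish.

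Let $V$ consist of the functions that are constant on the cells of a finite partition of $\Omega$, one cell being $\Omega\setminus\Omega_j$. Put $W=V+\spn\{\psi_1,\ldots,\psi_m\}$. The operator $A_W$ is a direct sum over the cells, so $\nu_W=\omega\nu+\nu'$, where $\omega=\int_{\Omega\setminus\Omega_j}w>0$ and $\nu'$ depends only on $V$. We can therefore arrange that $|\int f\,d\nu_W|\ge j$.

Form a new partition with one cell $\Omega\setminus\Omega_{j'}$. On $\Omega_{j'}$, let it be generated by the old cells, the level sets of the $\psi_i$, and the first $j'$ dyadic cubes in a fixed enumeration. The space of this partition contains $W$, and we repeat the construction. The union of all the spaces contains the indicator of $Q\cap\Omega_j$ for every dyadic cube $Q$ and infinitely many $j$, so it is dense in $L^2_{(1+g^2)w}(\Omega)$. Orthonormalising along the chain gives a core basis of real simple functions whose sections include all the spaces $W$. Hence statement 3 fails.
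\end{proof}

Together with \eqref{eq:growth}, this shows that the bounds in \cite[Theorems~19 and~30]{SS} cannot be relaxed by any unbounded factor.

\begin{corollary}\label{cor:sharp}
Let $\mu$ and $f$ be as in Theorem~\ref{thm:majorant}. Suppose that $f(t)/t^2$ is unbounded at an infinite endpoint of $(a,b)$, or that $(t-c)f(t)$ is unbounded at a finite endpoint $c$, or that $f$ is unbounded on a compact subinterval. Then the approximations \eqref{eq:method} are unbounded for some core basis.
\end{corollary}

\subsection{Existence of wrong limits}\label{sec:wrong}

For an unbounded operator, a subspace can be enlarged towards any given vector with almost no effect on the resolvent.

\begin{lemma}\label{lem:idle}
Let $S$ be symmetric on a dense domain $D$ and unbounded above or below. Given a finite-dimensional $V\subset D$, a vector $y$ and $\epsilon>0$, there is a subspace $W$ with $V\subset W\subset D$ and $\dim W=\dim V+1$ such that
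\[
\operatorname{dist}(y,W)<\epsilon,\qquad\|G_W^V-G_V^V\|_*<\epsilon .
\]
\end{lemma}
\begin{proof}
It suffices to treat a unit vector $y\perp V$. By Lemma~\ref{lem:codim}, the space $D\cap V^\perp$ contains a vector $x$ as close to $y$ as we like, and vectors $u_k\to0$ with $|\ip{u_k}{Su_k}|\to\infty$. Let $W$ be spanned by $V$ and $x+u_k$. In the block form \eqref{eq:block} of $S_W$, we have $\|\Gamma\|\le\|S|_V\|$, while the scalar $Z$ satisfies $|Z|\to\infty$ as $k\to\infty$. Thus $\|\Sigma\|_*\to0$ in \eqref{eq:schur}.
\end{proof}

Let $\mathcal L$ be the set of probability measures $\nu$ such that the whole sequence $\nu_n$ converges weakly to $\nu$ for some admissible basis. By Theorem~\ref{thm:core}, $\mu\in\mathcal L$, and $\mathcal L=\{\mu\}$ when $g$ is bounded.

\begin{theorem}\label{thm:dense}
If $g$ is unbounded, then $\mathcal L$ is a weakly dense subset of $\{\nu:\nu\preceq\mu\}$. In particular, $\mathcal L$ contains measures other than $\mu$, arbitrarily close to the point mass at the mean of $g$.
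\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rules}, it suffices to approximate the rule of a real section $V$ by members of $\mathcal L$. We use real scalars and a dense sequence $(y_j)$ in $H$. Starting from $V$, apply Lemma~\ref{lem:idle} repeatedly with $S=A$. We can make the $j$th step bring the section within $2^{-j}$ of $y_j$ and move the rule by less than $2^{-j}\epsilon$ in the L\'evy metric. This gives an admissible basis. The L\'evy metric is complete, so the rules converge to a measure within $\epsilon$ of $\nu_V$.
\end{proof}

\subsection{Convergence to a prescribed self-adjoint extension}\label{sec:extension}

To reach a prescribed limit, we need to add vectors that do change the resolvent. When $S$ is unbounded on both sides, the block $Z$ in \eqref{eq:block} can be chosen freely, and only the size of $\Gamma$ is restricted. We write $\mathbb K$ for the field of scalars.

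\begin{lemma}\label{lem:realise}
Let $S$ be symmetric on a dense domain $D$ and unbounded above and below, and let $V\subset D$ be finite-dimensional. Let $Z$ be a Hermitian matrix on $\mathbb K^m$, and let $\Gamma:V\to\mathbb K^m$ satisfy
\[
\|\Gamma v\|\le\theta\,\|(I-P_V)Sv\|\qquad(v\in V)
\]
for some $\theta<1$. Then there are orthonormal $x_1,\ldots,x_m\in D\cap V^\perp$ such that the compression of $S$ to $V\oplus\spn\{x_1,\ldots,x_m\}$ is \eqref{eq:block}.
\end{lemma}
\begin{proof}
Let $E=V+SV$. The map $(I-P_V)Sv\mapsto\Gamma v$ is well defined on $E\ominus V$ and has norm at most $\theta$. Let $Y_0:\mathbb K^m\to E\ominus V$ be its adjoint. By Lemma~\ref{lem:codim}, there is $Y:\mathbb K^m\to D$ with $P_EY=Y_0$ and $\|Y\|<1$. Then $\ran Y\perp V$ and $Y^*S|_V=\Gamma$.

Put $Q=(I-Y^*Y)^{1/2}$. We claim that there is an isometry $U:\mathbb K^m\to D$, with range orthogonal to $E'=E+\ran Y+\ran SY$, such that
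\[
U^*SU=Q^{-1}(Z-Y^*SY)Q^{-1}.
\]
Diagonalise the right side. Choose unit vectors $u_k\in D$ successively, each orthogonal to $E'$ and to $u_j$ and $Su_j$ for $j<k$, so that $\ip{u_k}{Su_k}$ is the $k$th eigenvalue. This is possible because the available values form an interval, which is all of $\R$ by Lemma~\ref{lem:codim}. Mapping the eigenvectors to the $u_k$ proves the claim.

The map $X=Y+UQ$ has range in $D\cap V^\perp$ and satisfies $X^*X=I$, $X^*SX=Z$ and $X^*S|_V=\Gamma$. Its columns are the required vectors.
\end{proof}

This lemma allows us to jump from one section to a much larger one with a good resolvent. The difficulty is to control all the sections in between. We do so by moving towards the target in small convex steps and splitting each step into many weakly coupled copies.

\begin{theorem}\label{thm:extension}
Let $S$ be a symmetric operator with dense domain $D$ in a separable real or complex Hilbert space $H_0$, and suppose that $S$ is unbounded above and below. Let $B$ be a self-adjoint extension of $S$ in a Hilbert space $K\supset H_0$. Then every unit vector $\phi_0\in D$ can be continued to an orthonormal basis $\phi_0,\phi_1,\ldots\in D$ of $H_0$ such that, with $V_n=\spn\{\phi_0,\ldots,\phi_n\}$,
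\[
(S_{V_n}-z)^{-1}P_{V_n}\to P_{H_0}(B-z)^{-1}|_{H_0}
\]
weakly for every nonreal $z$. If $K=H_0$, the convergence is strong.
\end{theorem}
\begin{proof}
Write $G_B^V(z)=P_V(B-z)^{-1}|_V$. We first describe one stage of the construction. Its data are a finite-dimensional $V\subset D$, numbers $\delta,\epsilon\in(0,1)$ and a vector $y\in H_0$.

Choose a finite $\epsilon/2$-net $(z_k)$ of $[i,2i]$. Let $N\subset\dom(B)$ be spanned by $V$ and the spaces $(B-z_k)^{-1}V$, taking real and imaginary parts in the real case. Put $B_N=P_NB|_N$ and
\[
G_0=(S_V-z)^{-1},\qquad G_1=P_V(B_N-z)^{-1}|_V,\qquad G_\tau=(1-\tau)G_0+\tau G_1 .
\]
The functions $G_1$ and $G_B^V$ agree at each $z_k$ and have Lipschitz constant at most one on the segment. Hence $\|G_1-G_B^V\|_*\le\epsilon$.

Embed $V$ isometrically in $V\oplus N$ by $v\mapsto(\sqrt{1-\delta}\,v,\sqrt\delta\,v)$. With respect to the image and its orthogonal complement, $S_V\oplus B_N$ has the form \eqref{eq:block}, where
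\begin{equation}\label{eq:budget}
\|\Gamma v\|^2=\delta\bigl(\|P_NSv\|^2-\|S_Vv\|^2\bigr)\le\delta\,\|(I-P_V)Sv\|^2 .
\end{equation}
The upper left block of its resolvent is $G_\delta$. By \eqref{eq:schur}, $G_\delta^{-1}=G_0^{-1}-\Sigma$. We claim that
\begin{equation}\label{eq:path}
\|(G_0^{-1}-s\Sigma)^{-1}-G_0\|_*\le2\delta\qquad(0\le s\le1).
\end{equation}
Put $\tau=(1-s)\delta$ and $\eta=(\delta-\tau)/(1-\tau)\in[0,\delta]$. Then
\[
G_0^{-1}-s\Sigma=(1-s)G_0^{-1}+sG_\delta^{-1}=G_\delta^{-1}G_\tau G_0^{-1},\qquad G_\delta=(1-\eta)G_\tau+\eta G_1 ,
\]
and therefore
\[
(G_0^{-1}-s\Sigma)^{-1}=G_0G_\tau^{-1}G_\delta=(1-\eta)G_0+\eta\bigl(\tau G_0^{-1}+(1-\tau)G_1^{-1}\bigr)^{-1}.
\]
The last inverse has the form \eqref{eq:schur}: it comes from $B_N$ with the off-diagonal blocks multiplied by $\sqrt{1-\tau}$. So its norm is at most one, and \eqref{eq:path} follows.

Choose a positive integer $l\ge\|\Gamma\|^2/\delta$. Take the direct sum of $l$ copies of $Z$, each coupled to $V$ by $\Gamma/\sqrt l$. The total coupling still satisfies \eqref{eq:budget}, so Lemma~\ref{lem:realise} realises this matrix by vectors in $D$. Add them to $V$ one at a time, finishing each copy before starting the next. When $k$ copies are complete, the Schur term of the current space $W$ is $(k/l)\Sigma$ plus a term of norm at most $\|\Gamma\|^2/l\le\delta$ from the incomplete copy. By \eqref{eq:path}, every such $W$ satisfies
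\begin{equation}\label{eq:between}
\|G_W^V-G_V^V\|_*\le3\delta .
\end{equation}
For the last one, $G_W^V=G_\delta$. We end the stage by adding one more vector with Lemma~\ref{lem:idle}. The resulting space $V'$ satisfies $\operatorname{dist}(y,V')<\epsilon$ and
\begin{equation}\label{eq:stage}
\|G_{V'}^V-(1-\delta)G_V^V-\delta G_B^V\|_*\le2\epsilon .
\end{equation}

Now start from $V^{(1)}=\spn\{\phi_0\}$. Obtain $V^{(j+1)}$ from $V^{(j)}$ by a stage with $\delta=1/(j+1)$, $\epsilon=2^{-j}$ and $y=y_j$, where $(y_j)$ is dense in $H_0$. The added vectors continue $\phi_0$ to an orthonormal basis of $H_0$. Fix $V=V^{(k)}$ and put $d_j=\|G_{V^{(j)}}^V-G_B^V\|_*$ for $j\ge k$. Compressing \eqref{eq:stage} to $V$ gives
\[
(j+1)d_{j+1}\le jd_j+(j+1)2^{1-j},
\]
so $d_j=O(1/j)$. Together with \eqref{eq:between}, this shows that $\|G_{V_n}^V-G_B^V\|_*\to0$ along the whole sequence.

The union of the $V^{(k)}$ is dense and the resolvents are bounded by $1/|\operatorname{Im}z|$. Weak convergence follows on $[i,2i]$, then in the upper half-plane by Vitali's theorem, and in the lower half-plane by taking adjoints. If $K=H_0$, then the approximating operators and their limit all satisfy $\|Rx\|^2=|\operatorname{Im}\ip{x}{Rx}/\operatorname{Im}z|$. The norms therefore converge as well, and the convergence is strong.
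\end{proof}

\subsection{The possible limits and their moments}\label{sec:moments}

Let $m_j(\nu)=\int t^j\,d\nu$. For a probability measure $\nu$ on $\R$, put
\[
r=\sup\{k\in\mathbb N_0:m_{2k}(\mu)<\infty\text{ and }m_{2k}(\nu)<\infty\}.
\]
The condition that describes the limits is
\begin{equation}\label{eq:moments}
\begin{aligned}
m_j(\nu)&=m_j(\mu)&&\text{for }j=1,2\text{ and for all }j<2r,\\
m_{2r}(\nu)&\ge m_{2r}(\mu)&&\text{if }r<\infty .
\end{aligned}
\end{equation}
We call $\mu$ \emph{moment indeterminate} if all its moments are finite and some other measure on $\R$ has the same moments.

\begin{theorem}\label{thm:limits}
The following statements hold.
\begin{enumerate}
\item For any admissible basis, every weak limit of a subsequence of $(\nu_n)$ satisfies \eqref{eq:moments}.
\item If $a=-\infty$ and $b=\infty$, then every probability measure $\nu$ that satisfies \eqref{eq:moments} with $r<\infty$ belongs to $\mathcal L$.
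\item If $a=-\infty$, $b=\infty$ and $\mu$ is not moment indeterminate, then $\mathcal L$ is exactly the set of probability measures that satisfy \eqref{eq:moments}.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 3 follows from the other two, since in that case \eqref{eq:moments} with $r=\infty$ forces $\nu=\mu$.

\emph{Statement 1.} Let $\nu_n\to\nu$ along a subsequence. By Theorem~\ref{thm:rules}, $m_2(\nu)\le m_2(\mu)$, so $r\ge1$. For bounded continuous $f$, we have $\|f(A_{V_n})1\|^2\to\int|f|^2\,d\nu$ along the subsequence. Let $Jf$ be the weak limit of $f(A_{V_n})1$ along a fixed free ultrafilter on that subsequence. Then $J$ extends to a contraction $L^2(\nu)\to H$ with $J1=1$.

For $\phi\in V_k$ and $n\ge k$, we have $\ip{\phi}{A_{V_n}f(A_{V_n})1}=\ip{g\phi}{f(A_{V_n})1}$. Hence
\[
\ip{\phi}{J(tf)}=\ip{g\phi}{Jf}
\]
for continuous $f$ with compact support. By a cutoff, this also holds for $f=t^j$ with $j<r$. Since the basis is complete, induction gives $Jt^j=g^j$ for all integers $j\le r$.

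Let $1\le k\le r$ be an integer and put $\Delta_j=m_j(\nu)-m_j(\mu)$. Because $J$ is a contraction, the matrix $[\Delta_{i+j}]_{i,j=0}^k$ is positive semidefinite. If its diagonal entry $\Delta_{2i}$ vanishes, then so does row $i$, and this row contains $\Delta_{2i+2}$ when $i\le k-2$. Starting from $\Delta_0=0$, we find that rows $0,\ldots,k-1$ vanish. Thus $\Delta_j=0$ for $j<2k$ and $\Delta_{2k}\ge0$. Together with $\Delta_2\le0$, this is \eqref{eq:moments}.

\emph{Statement 2.} We use real scalars. Let $T$ be the self-adjoint operator of multiplication by $t$ in $L^2(\nu)$. For a bounded operator $C:H\to L^2(\nu)$, put
\[
D_C=\{x\in\dom(A):Cx\in\dom(T),\ TCx=CAx\}.
\]
We shall construct a contraction $C$ with $C1=1$ such that $D_C$ is dense, $1\in D_C$, and $A$ is unbounded above and below on $D_C$. This will provide an extension to which Theorem~\ref{thm:extension} applies.

Let $\mathcal P\subset L^2(\nu)$ be the space of polynomials of degree at most $r$, and let $\mathcal P_g=\spn\{1,g,\ldots,g^r\}\subset H$. By \eqref{eq:moments}, $\|p(g)\|^2\le\int p^2\,d\nu$ for such polynomials. So $Jp=p(g)$ on $\mathcal P$ and $J=0$ on $\mathcal P^\perp$ define a contraction. It preserves the norms of $1$ and $t$, and hence $J^*1=1$ and $J^*g=t$. We work with operators
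\begin{equation}\label{eq:class}
C=J^*+F,\qquad F\text{ of finite rank},\quad\|F\|<1,\quad F|_{\mathcal P_g}=0,\quad\ran F\subset\mathcal P^\perp .
\end{equation}
Since $J^*$ vanishes on $\mathcal P_g^\perp$ and maps into $\mathcal P$, each such $C$ is a finite-rank contraction. It satisfies $C1=1$, $1\in D_C$ and
\begin{equation}\label{eq:pair}
\ip{t^j}{Cx}=\ip{g^j}{x}\qquad(x\in H,\ j\le r).
\end{equation}

We need one observation. Let $E'\subset H$ be finite-dimensional and let $R>0$. For large $R'$, both sets $\{R\le\pm g\le R'\}$ have positive measure, so each supports an infinite-dimensional subspace of $\dom(A)$. Hence there are unit vectors $u_\pm\in\dom(A)$ with
\begin{equation}\label{eq:far}
u_\pm\text{ supported in }\{\pm g\ge R\},\qquad u_\pm\perp E',\qquad Au_\pm\perp E' .
\end{equation}

Let $C$ be as in \eqref{eq:class}, let $V\subset D_C$ be finite-dimensional, and let $y\in H$. Put $E=V+AV+\mathcal P_g$. We claim that an arbitrarily small change of $C$ within \eqref{eq:class}, which leaves $C|_E$ fixed, makes $D_C$ contain a vector as close to $y$ as we like. We make three corrections.

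First, choose $x\in\dom(A)\setminus E$ close to $y$, and $\psi\perp E$ with $\ip{\psi}{x}=1$. Replacing $C$ by $C+\ip{\psi}{\cdot}f$, where $f\in\mathcal P^\perp$, changes $Cx$ by $f$. By Lemma~\ref{lem:codim}, an arbitrarily small $f$ achieves $Cx\in\dom(T)$.

Second, we arrange that
\begin{equation}\label{eq:top}
\ip{t^r}{TCx}=\ip{g^r}{Ax}.
\end{equation}
By the definition of $r$, we have $t^r\notin\dom(T)$ or $g^r\notin\dom(A)$. In the first case, self-adjointness and Lemma~\ref{lem:codim} show that $f\mapsto\ip{t^r}{Tf}$ is unbounded on $\dom(T)\cap\mathcal P^\perp$. It therefore takes any given value on arbitrarily small vectors, and another correction of the above type gives \eqref{eq:top}. In the second case, $u\mapsto\ip{g^r}{Au}$ is unbounded on $\dom(A)\cap\ker C$ for the same reasons. We then obtain \eqref{eq:top} by adding an arbitrarily small such $u$ to $x$.

The defect $\xi=TCx-CAx$ is now orthogonal to $\mathcal P$. Indeed, $\ip{t^r}{\xi}=0$ by \eqref{eq:pair} and \eqref{eq:top}, and for $j<r$ we have $\ip{t^j}{\xi}=\ip{g^{j+1}}{x}-\ip{g^j}{Ax}=0$.

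Third, use \eqref{eq:far} with $E'=E+\spn\{x,Ax\}+(\ker C)^\perp$. Some linear combination $u$ of $u_+$ and $u_-$ satisfies $\ip{u}{Au}=0$ and $\|u\|=R^{-1/2}$, and then $\|Au\|\ge R^{1/2}$. Put
\[
x'=x+u,\qquad C'=C+\frac{\ip{Au}{\cdot}}{\|Au\|^2}\,\xi .
\]
Then $C'=C$ on $E$, $C'x'=Cx$ and $C'Ax'=CAx+\xi=TC'x'$. Thus $x'\in D_{C'}$. Both changes tend to zero as $R\to\infty$, which proves the claim.

Start from $C=J^*$ and $V=\spn\{1\}$, and let $(y_j)_{j\ge1}$ be dense in $H$. At step $j$, apply the claim to $y_j$, with both errors less than $2^{-j-1}$, and add $x'$ to $V$. Add also the vectors \eqref{eq:far} for $E'=(\ker C')^\perp$ and $R=j$. They belong to $D_{C'}$, because $C'u_\pm=C'Au_\pm=0$. The operators converge in norm to a contraction $C$, and no step changes the values on an earlier space $V+AV$. Hence $D_C$ contains all the spaces $V$, and $C$ has the required properties.

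Finally, let $S=A|_{D_C}$ and $Q=(I-C^*C)^{1/2}$, and let $H'$ be the closure of $\ran Q$. For $x,y\in D_C$,
\[
\ip{Qx}{QAy}=\ip{x}{Ay}-\ip{Cx}{TCy}=\ip{QAx}{Qy}.
\]
Since $QD_C$ is dense in $H'$, it follows that $Qx\mapsto QAx$ is a well-defined symmetric operator in $H'$. By von Neumann's theorem, a densely defined symmetric operator in a real Hilbert space has a self-adjoint extension \cite[Chapter~IX]{Stone}; let $T'$ be one. Identify $H$ with a subspace of $L^2(\nu)\oplus H'$ by the isometry $x\mapsto(Cx,Qx)$. Then $B=T\oplus T'$ extends $S$. The function $1$ corresponds to $(1,0)$, so its spectral measure for $B$ is $\nu$. Theorem~\ref{thm:extension} with $\phi_0=1$ gives an admissible basis for which the Stieltjes transforms of $\nu_n$ converge to that of $\nu$. Thus $\nu\in\mathcal L$.
\end{proof}

\section{Examples}\label{sec:examples}

Our first example can be checked independently of Section~\ref{sec:main}. Take $w(x)=e^{-x}$ on $[0,\infty)$ and $g(x)=x^2$, one of the test cases in \cite[Section~4]{SS}. Let $\ell_k=(-1)^kL_k$ be the orthonormal Laguerre polynomials, and put
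\[
\phi_0=1,\qquad\phi_n=\frac{\ell_1+\cdots+\ell_n-n\,\ell_{n+1}}{\sqrt{n(n+1)}}\quad(n\ge1).
\]
These polynomials are orthonormal. A function orthogonal to all of them has Laguerre coefficients $c_0=0$ and $c_1=c_2=\cdots$, so it vanishes. The basis is therefore admissible. Since $\int_0^\infty\ell_k(x)e^{-x/2}\,dx=2$ for all $k$, every $v$ in its span satisfies
\[
2\int_0^\infty v\,e^{-x}\,dx=\int_0^\infty v\,e^{-x/2}\,dx .
\]
For the bounded continuous function $f(t)=1/(1+|t|)$ and every $n$, maximising over real $v\in V_n$ gives
\begin{align*}
[f(\bm M_n[g])]_{0,0}
&=\max_v\int_0^\infty\bigl(2v-(1+x^2)v^2\bigr)e^{-x}\,dx\\
&=\max_v\int_0^\infty\bigl(ve^{-x/2}-(1+x^2)(ve^{-x/2})^2\bigr)\,dx
\le\int_0^\infty\frac{dx}{4(1+x^2)}=\frac\pi8 .
\end{align*}
The true value is larger:
\[
\int_0^\infty\frac{e^{-x}}{1+x^2}\,dx>\int_0^1\frac{1-x}{1+x^2}\,dx=\frac\pi4-\frac{\log2}2>\frac\pi8 .
\]
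Thus \cite[Theorems~5--7]{SS} need the core property as a hypothesis. The bases used in the numerical experiments of that paper do have this property, because polynomials are dense in $L^2_{(1+g^2)w}(\Omega)$ whenever $\int e^{c\|\bm x\|}(1+g^2)w<\infty$ for some $c>0$ \cite[Section~3.2]{DX}.

For the second example, let $w$ be the standard normal density on $\R$ and let $g(x)=x$. Here $\Lambda=\{0\}$. By Theorem~\ref{thm:rules}, every finitely supported probability measure with mean zero and variance less than one is a rule of the matrix method. The limits are quite different. By Theorem~\ref{thm:limits}, every distribution with mean zero, variance one and infinite fourth moment is a limit, while the only limit with all moments finite is $\mu$.

For Student's distribution with $q>2$ degrees of freedom, scaled to unit variance, there are three cases. If $q\le4$, then $r=1$ and \eqref{eq:moments} holds. If $4<q\le6$, then $r=2$, $m_3=0$ and $m_4=3(q-2)/(q-4)>3$, so \eqref{eq:moments} holds again. If $q>6$, then $r\ge3$ and the fourth moments would have to agree. This distribution is therefore a limit exactly when $q\le6$.

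For the last example, take $w(\bm x)=\pi^{-3/2}e^{-\|\bm x\|^2}$ on $\R^3$, $g(\bm x)=\|\bm x\|^2$ and $f(t)=t^{-p}$. The integral is finite for $0\le p<3/2$. By Theorem~\ref{thm:majorant}, every core basis gives the correct limit when $0\le p\le1$. For $1<p<3/2$, Corollary~\ref{cor:sharp} gives a core basis with unbounded approximations. The case $p=1$ computed in \cite[Section~4]{SS} is thus the last one in which the choice of core basis does not matter.

\section{Conclusions}\label{sec:conclusions}

We have shown that, up to weak closure, Jensen's operator inequality is the only restriction on the rules of the matrix method. When $\mu$ has no endpoint atoms and $f$ is continuous $\mu$-almost everywhere, an integrable operator convex majorant is the exact condition for convergence in all core bases. Any wider class of such outside functions requires further information about the basis.

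For admissible bases that need not span a core, every unbounded inside function admits wrong limits. We have determined all limits when $g$ is unbounded above and below and $\mu$ is not moment indeterminate. Two cases remain open. If $g$ is unbounded on one side only, we have the density statement of Theorem~\ref{thm:dense} and the necessary condition \eqref{eq:moments}, but no exact description. If $g$ is unbounded on both sides and $\mu$ is moment indeterminate, Theorem~\ref{thm:limits} decides every $\nu$ except the other solutions of the same moment problem.

\end{document}
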